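\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\HS}{\mathcal{S}(H)}
\newcommand{\I}{\mathcal{I}}
\newcommand{\wh}{\widehat}
\renewcommand{\abstractname}{Summary}

\begin{document}
\title{Efficient classical and Bayesian predictors for non-compact ARH(1) processes with unknown eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian ARH(1) processes whose autocorrelation eigenvalues accumulate at one are studied. Ruiz-Medina and \'Alvarez-Li\'ebana stated exact quadratic risks of order $1/T$ for this class when the eigenvectors are known. Here all the eigenvectors are unknown. Classical and Bayesian estimators are constructed that are still $\sqrt T$-consistent and asymptotically normal in the Hilbert--Schmidt norm. The limits of their normalized estimation and prediction risks are computed, and shown to equal the local asymptotic minimax bounds. For monotone spectra, the rate $1/T$ is attainable if and only if $I-\rho^2$ has finite trace, with no lower bound on the eigenvalue gaps. Estimators based on the usual empirical eigenvectors can miss this rate. The result for known eigenvectors is also corrected and extended.
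\end{abstract}

\section{Introduction}

Estimating the autocorrelation operator $\rho$ of an autoregressive Hilbertian process of order one (ARH(1) process) is, in general, an ill-posed problem. Projection estimators, with known or empirical eigenvectors of the autocovariance operator $C$, are studied in \cite{Bosq} and \cite{Guillas} (see also \cite{RAnote} on strong consistency). \cite{Mas} shows that the usual estimator has no nondegenerate limit law in norm. \cite{CP} obtain a squared error of order $T^{-1/4}$ by Tikhonov regularization, $T$ being the sample size. Recently, \cite{MR} have derived minimax prediction rates, which are slower than $1/T$. The last two papers require $\rho$ to be a Hilbert--Schmidt operator.

The closest work to the present one is \cite{RA}. There, $\rho$ and $C$ have common eigenvectors, and the eigenvalues $\rho_k$ of $\rho$ satisfy
\begin{equation}\label{poly}
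1-\rho_k^2=O(k^{-1-\gamma}),\qquad\gamma>0 .
\end{equation}
Theorems 4.1 and 4.2 of that paper give $\Tr(I-\rho^2)$ and $\Tr\,C(I-\rho^2)$ as the limits of $T$ times the estimation and prediction risks, for classical and Bayesian componentwise estimators. The eigenvectors are assumed to be known, so that the problem splits into scalar ones. For unknown eigenvectors the authors refer to simulations.

This paper removes the knowledge of the eigenvectors. We obtain the exact asymptotic risks and a central limit theorem in the Hilbert--Schmidt norm (Theorems \ref{th1} and \ref{th2}). We also prove that the constants, which now include the cost of estimating infinitely many eigenvectors, are optimal (Theorem \ref{th3}). For monotone spectra, (\ref{poly}) is weakened to the necessary and sufficient condition $\sum_k(1-\rho_k^2)<\infty$ (Corollary \ref{cor}). We know of no earlier result of this kind with unknown eigenvectors. Proposition \ref{known} returns to the case of known eigenvectors, where the original statement needs a correction.

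The eigenvectors are estimated from the \emph{increments} of the process. Example 2 shows that those of the empirical autocovariance operator cannot be used instead. Since $\|\rho\|=1$, the maximal correlation between past and future is one at every lag, and ordinary sample splitting gives no independence. We recover it by removing $O(\log^2T)$ temporal degrees of freedom from the increments.

Several tools are borrowed. The correction of the leading coefficients is Le Cam's one-step method (see \cite{vdV}), with a rotation score familiar from finite-dimensional source separation (\cite{PG}). Relative perturbation bounds for covariance operators are developed in \cite{JW} and, in the regularized form used here, in \cite{OR}. The low numerical rank of families of geometric sequences is well known (see \cite{BT}). The lower bound follows the van Trees argument of \cite{GL}.

\section{Preliminaries}

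Let $H$ be a real separable Hilbert space of infinite dimension, and let $\HS$ be the space of Hilbert--Schmidt operators. We write $(f\otimes g)h=\langle g,h\rangle f$, and $\|\cdot\|$ for vector and operator norms. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$; for random operators it refers to the $\HS$ norm. The letter $K$ denotes constants that may depend on the model, but not on $T$ or on running indices. The sample is $X_0,\dots,X_T$.

\medskip\noindent\textbf{Assumption B1.} The process $X_t=\rho X_{t-1}+\varepsilon_t$, $t\in\mathbb Z$, is centred, stationary and Gaussian, with $\varepsilon_t$ independent of the past. For an orthonormal basis $\{\phi_k\}$,
\[
C\phi_k=C_k\phi_k,\qquad\rho\phi_k=\rho_k\phi_k,\qquad C_k>0,\qquad\sum_kC_k<\infty,\qquad0<\rho_k<1 .
\]

The coordinates $X_{t,k}=\langle X_t,\phi_k\rangle$ are then independent AR(1) processes, with innovations $\varepsilon_{t,k}$ of variance $\sigma_k^2=C_k(1-\rho_k^2)$. Put $a_k=1-\rho_k$. The increment $X_t-X_{t-1}$ has covariance operator $S$, with eigenvalues $s_k=2a_kC_k\ge\sigma_k^2$. Its $k$th coordinate has spectral density, with respect to $d\omega/2\pi$,
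\begin{equation}\label{spec}
f_k(\omega)=\sigma_k^2\frac{|1-e^{i\omega}|^2}{|1-\rho_ke^{i\omega}|^2}\le\frac{4\sigma_k^2}{(1+\rho_k)^2}\le2s_k .
\end{equation}
Let $N(\lambda)=\sum_js_j/(s_j+\lambda)$ and $N_k=N(s_k)\ge1/2$.

\medskip\noindent\textbf{Assumption B2.} $\sum_k\sigma_k^2/C_k<\infty$ or, equivalently, $\sum_ka_k<\infty$.

\medskip\noindent\textbf{Assumption B3.} The labelling can be chosen so that $s_1>s_2>\cdots$, and $\sum_k\mu_k<\infty$, where
\[
\mu_k=a_k^2L_k^2N_k,\qquad
L_k=\sup_{j\ne k}\frac{\max\{|a_j/a_k-1|,\ |C_j/C_k-1|\}}{|s_j/s_k-1|}\ge1 .
\]

\begin{remark}\label{mono}
Call the spectrum \emph{monotone} if $C_1>C_2>\cdots$ and $\rho_1\le\rho_2\le\cdots$. In this case B2 implies B3. Indeed, $a_j/a_k$ and $C_j/C_k$ both lie between $1$ and their product $s_j/s_k$, so $L_k=1$. Also, $a_kN_k\le ka_k+\sum_{j>k}a_j\le\sum_ja_j$. Hence $\sum_k\mu_k\le(\sum_ka_k)^2$. Moreover, B3 is unaffected by changing finitely many eigenvalues, provided that the $s_k$ remain distinct. Example 3 shows that B3 cannot simply be omitted.
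\end{remark}

The asymptotic risks will be expressed through
\begin{equation}\label{info}
\I_{jk}=\frac{(\sigma_j^2-\sigma_k^2)^2}{\sigma_j^2\sigma_k^2}
+(\rho_j-\rho_k)^2\Big(\frac{C_j}{\sigma_k^2}+\frac{C_k}{\sigma_j^2}\Big),\qquad
v_{jk}=\frac{(\rho_j-\rho_k)^2}{\I_{jk}},\qquad j\ne k,
\end{equation}
and $v_{kk}=1/\I_{kk}=1-\rho_k^2$. Set
\[
V=\sum_{j,k}v_{jk}=\sum_k\frac{\sigma_k^2}{C_k}+\sum_{j\ne k}v_{jk},\qquad
W=\sum_{j,k}C_kv_{jk}=\sum_k\sigma_k^2+\sum_{j\ne k}C_kv_{jk}.
\]
The sums over $k$ alone are the constants of \cite{RA}.

The classical estimator is built in three steps. None of them uses any knowledge of the model parameters.

\medskip\noindent\emph{Step 1: eigenvectors.} Let $n=\lfloor T/2\rfloor$ and $U_i=X_{n-i-1}-X_{n-i}$, $0\le i<n$. Split this index set into the blocks $\{0\},[1,2),[2,4),\dots$. Consider the vectors of $\mathbb R^n$ that are, on each block, polynomials of degree less than $d=\lceil7\log_2n\rceil$. They form a space of dimension $q=O(\log^2n)$. With $\Pi$ the projector onto its orthogonal complement, put
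\[
\wh S=\frac1n\sum_{i,i'}\Pi_{ii'}\,U_i\otimes U_{i'} .
\]
Let $\{\wh\phi_k\}$ be a complete orthonormal eigenbasis, chosen as a measurable function of $\wh S$, with eigenvalues $\wh s_1\ge\wh s_2\ge\cdots$. Write $y_{t,k}=\langle X_t,\wh\phi_k\rangle$.

\medskip\noindent\emph{Step 2: preliminary coefficients.} Let $\wh N(\lambda)=\sum_j\wh s_j/(\wh s_j+\lambda)$ and
\[
\mathcal K=\{k:\ \wh s_k>0,\ \wh N(\wh s_k)\le\kappa n\}\subset\{1,\dots,n\},
\]
where $\kappa$ is the universal constant fixed after Lemma \ref{conc}. Put $\wh a_k=0$ for $k\notin\mathcal K$, and
\[
\wh a_k=\frac{\sum_{t=n+1}^{2n}(y_{t,k}-y_{t-1,k})^2}{2\sum_{t=n}^{2n}y_{t,k}^2}\in[0,2],\qquad k\in\mathcal K .
\]

\medskip\noindent\emph{Step 3: leading coefficients.} With sums over $1\le t\le T$, let
\[
\wh c_k=\frac1T\sum_ty_{t-1,k}^2,\qquad
\wh r_k=\frac{\sum_ty_{t-1,k}y_{t,k}}{T\wh c_k},\qquad
\wh M_{jk}(r)=\frac1T\sum_t(y_{t,j}-ry_{t-1,j})(y_{t,k}-ry_{t-1,k}),
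\]
and $\wh\sigma_k^2=\wh M_{kk}(\wh r_k)$. Substituting $(\wh c_k,\wh r_k,\wh\sigma_k^2)$ for $(C_k,\rho_k,\sigma_k^2)$ in (\ref{info}) defines $\wh\I_{jk}$. Put $\wh r_{kk}=\wh r_k$ and, for $j\neq k$,
\begin{equation}\label{onestep}
\wh r_{jk}=\frac{\wh r_j-\wh r_k}{\wh\I_{jk}}
\Big[\frac{\wh M_{jk}(\wh r_k)}{\wh\sigma_k^2}-\frac{\wh M_{jk}(\wh r_j)}{\wh\sigma_j^2}\Big],
\end{equation}
clipped to $[-1,1]$. Let $\ell=\log T$. Let $k_T$ be the largest integer $m\le\ell$, possibly zero, such that
\[
\wh s_k-\wh s_{k+1},\quad\wh c_k,\quad\wh\sigma_k^2,\quad\wh r_k,\quad1-\wh r_k\quad(k\le m),\qquad\wh\I_{jk}\quad(j<k\le m)
\]
are all at least $1/\ell$. The classical estimator is the self-adjoint operator
\begin{equation}\label{est}
\wh\rho_T=\sum_{j,k\le k_T}\wh r_{jk}\,\wh\phi_j\otimes\wh\phi_k+\sum_{k>k_T}(1-\wh a_k)\,\wh\phi_k\otimes\wh\phi_k .
\end{equation}
It differs from the identity by an operator of finite rank, and it does not depend on the signs of the $\wh\phi_k$.

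Two known results will be used.

\begin{lemma}\label{hyper}
If $Z$ is a polynomial of degree at most two in jointly Gaussian variables, or an $L^2$ limit of such polynomials, then $\|Z\|_p\le(p-1)\|Z\|_2$ for $p\ge2$.
\end{lemma}
See \cite[Chapter 5]{Janson}. Minkowski's inequality extends the bound to Hilbert-valued $Z$.

\begin{lemma}\label{KLlem}
Let $\wh\Sigma$ be the empirical covariance operator of $n$ independent $\mathcal N(0,\Sigma)$ vectors, with $\|\Sigma\|\le1$. For $p\ge1$, the $L^p$ norm of $\|\wh\Sigma-\Sigma\|$ is at most a universal constant times $\sqrt{(\Tr\,\Sigma+p)/n}+(\Tr\,\Sigma+p)/n$.
\end{lemma}
This is the integrated form of \cite[Corollary 2]{KL}.

\section{Bayesian componentwise estimation}

Give $\rho_k$ a beta prior with arbitrary parameters $\alpha_k,\beta_k\ge1$. Use the conditional likelihood of the $k$th coordinate, with $\phi_k$ and $\sigma_k^2$ replaced by their estimates. The posterior density on $[0,1]$ is then proportional to
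\[
\exp\Big\{-\frac{T\wh c_k}{2\wh\sigma_k^2}(r-\wh r_k)^2\Big\}\,r^{\alpha_k-1}(1-r)^{\beta_k-1}.
\]
Let $\widetilde r_k$ be its mode. The Bayesian estimator $\widetilde\rho_T$ is obtained from (\ref{est}) by replacing $\wh r_{kk}$ with $\widetilde r_k$, for those $k\le k_T$ with $\alpha_k+\beta_k\le\ell$.

For such $k$, the logarithmic derivative of the prior is at most $\ell^2$ on $[\wh r_k,1)$, and at least $-\ell^2$ on $(0,\wh r_k]$. Thus $|\widetilde r_k-\wh r_k|\le\ell^3\wh\sigma_k^2/T$. Since $\sum_{k\le k_T}\wh\sigma_k^2\le T^{-1}\sum_t\|X_t\|^2$,
\begin{equation}\label{equiv}
\|\widetilde\rho_T-\wh\rho_T\|_4=O(T^{-1}\log^3T).
\end{equation}

\section{Asymptotic efficiency and equivalence}

We first compute the risks of both estimators and of their plug-in predictors, and then show that they are optimal.

\begin{theorem}\label{th1}
Under Assumptions B1--B3,
\[
\lim_{T\to\infty}T\,\E\|\wh\rho_T-\rho\|_{\HS}^2=\lim_{T\to\infty}T\,\E\|\widetilde\rho_T-\rho\|_{\HS}^2=V<\infty .
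\]
Moreover, $\sqrt T(\wh\rho_T-\rho)$ and $\sqrt T(\widetilde\rho_T-\rho)$ converge in law in $\HS$ to $\sum_{j,k}g_{jk}\phi_j\otimes\phi_k$, where $g_{jk}=g_{kj}$, and the $g_{jk}\sim\mathcal N(0,v_{jk})$, $j\le k$, are independent.
\end{theorem}

\begin{proof}
\emph{Finiteness of $V$.} For $j\neq k$, the mean of $f_j/f_k$ over the circle is
\[
{\rm Var}(X_{1,j}-\rho_kX_{0,j})/\sigma_k^2=[\sigma_j^2+(\rho_j-\rho_k)^2C_j]/\sigma_k^2 .
\]
Hence $\I_{jk}$ is the mean of $(f_j-f_k)^2/(f_jf_k)$. By the Cauchy--Schwarz inequality and (\ref{spec}), $(s_j-s_k)^2\le2s_js_k\I_{jk}$. Therefore $\I_{jk}>0$, $v_{jk}\le2a_k^2L_k^2s_j/s_k$, and $\sum_{j>k}v_{jk}\le4\mu_k$. Thus $V<\infty$.

\emph{The linear term.} For $j\ne k$, let
\begin{align*}
\psi_{jk,t}&=\frac{\varepsilon_{t,k}(X_{t,j}-\rho_kX_{t-1,j})}{\sigma_k^2}-\frac{\varepsilon_{t,j}(X_{t,k}-\rho_jX_{t-1,k})}{\sigma_j^2}\\
&=\varepsilon_{t,j}\varepsilon_{t,k}(\sigma_k^{-2}-\sigma_j^{-2})+(\rho_j-\rho_k)\Big(\frac{\varepsilon_{t,k}X_{t-1,j}}{\sigma_k^2}+\frac{\varepsilon_{t,j}X_{t-1,k}}{\sigma_j^2}\Big).
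\end{align*}
Its variance is $\I_{jk}$. Put $\xi_{jk,t}=(\rho_j-\rho_k)\psi_{jk,t}/\I_{jk}$ and $\xi_{kk,t}=\varepsilon_{t,k}X_{t-1,k}/C_k$. These are stationary ergodic martingale differences, symmetric in $(j,k)$, with variances $v_{jk}$. Different unordered pairs give uncorrelated variables, because the coordinate processes are independent and symmetric. Define
\[
\Xi_T=\sum_{j,k}\bar\xi_{jk}\,\phi_j\otimes\phi_k,\qquad\bar\xi_{jk}=\frac1T\sum_{t=1}^T\xi_{jk,t}.
\]
Then $T\E\|\Xi_T\|_{\HS}^2=V$. The martingale central limit theorem on finite blocks, together with $V<\infty$, gives the stated limit law for $\sqrt T\,\Xi_T$. By (\ref{equiv}), it remains to prove
\begin{equation}\label{lin}
\|\wh\rho_T-\rho-\Xi_T\|_4=o(T^{-1/2}).
\end{equation}

\emph{The leading block.} By (\ref{spec}), the vector $U_{\cdot,k}=(\langle U_i,\phi_k\rangle)_{i<n}$ has covariance matrix at most $2s_kI$. So $\E\wh S$ is diagonal, its entries are within $2qs_k/n$ of $s_k$, and
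\begin{equation}\label{Sent}
\E\langle(\wh S-S)\phi_j,\phi_k\rangle^2\le Ks_js_k/n .
\end{equation}
Let $\wh\Gamma$ be any of the four operators $T^{-1}\sum_tX_{t-i}\otimes X_{t-i'}$, $i,i'\in\{0,1\}$. Its mean is diagonal, and the Gaussian fourth-moment formula gives
\begin{equation}\label{Gent}
\E\|(\wh\Gamma-\E\wh\Gamma)\phi_k\|^2\le K/(Ta_k).
\end{equation}
Let $\Omega_T$ be the event on which
\[
\max_{0\le t\le T}\|X_t\|\le\ell,\qquad\|\wh S-S\|\le T^{-2/5},\qquad\|(\wh\Gamma-\E\wh\Gamma)\phi_k\|\le T^{-2/5},
\]
for the four operators and all $k\le\ell$ with $s_k\ge1/(2\ell)$. Such $k$ satisfy $a_k\ge1/(K\ell)$. Lemma \ref{hyper} and the Gaussian tail of $\|X_0\|$ give ${\rm P}(\Omega_T^c)=O(T^{-p})$ for every $p$.

Work on $\Omega_T$, with $T$ large and $j,k\le k_T$. Call a quantity \emph{small} if it is at most $\ell^KT^{-2/5}$ in norm, and write $\doteq$ for equality up to $\ell^KT^{-4/5}$. By the definition of $k_T$ and the Weyl and Davis--Kahan inequalities, $s_k\ge1/(2\ell)$ and, for a suitable sign, $h_k=\wh\phi_k-\phi_k$ is small. Put $\theta_{jk}=\langle\phi_j,h_k\rangle$. Orthonormality gives $\theta_{jk}+\theta_{kj}\doteq0$. Consequently, if $B=\wh\Gamma$ or $B=\rho$, and $\E B$ has eigenvalues $b_k$,
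\begin{equation}\label{rot}
\langle B\wh\phi_j,\wh\phi_k\rangle\doteq\langle B\phi_j,\phi_k\rangle+b_j\theta_{jk}+b_k\theta_{kj}
\doteq\langle B\phi_j,\phi_k\rangle+(b_j-b_k)\theta_{jk}.
\end{equation}
Take first $j=k$. All the empirical denominators are at least $1/\ell$, so the errors of $\wh c_k,\wh r_k,\wh\sigma_k^2$, and hence those of the $\wh\I_{jk}$, are small. Also $\wh r_k-\langle\rho\wh\phi_k,\wh\phi_k\rangle\doteq\bar\xi_{kk}$.

For $j\ne k$, the coefficients of the polynomial $\wh M_{jk}$ are small. Thus the clipping is inactive, and the scalar estimates in (\ref{onestep}) may be replaced by the true values, up to $\doteq$. The covariance operator of $X_1-rX_0$ has eigenvalues $\sigma_i^2+(\rho_i-r)^2C_i$. By (\ref{rot}), the bracket in (\ref{onestep}) equals, up to $\doteq$,
\[
\frac1T\sum_t\psi_{jk,t}+\Big[\frac{\sigma_j^2+(\rho_j-\rho_k)^2C_j}{\sigma_k^2}+\frac{\sigma_k^2+(\rho_j-\rho_k)^2C_k}{\sigma_j^2}-2\Big]\theta_{jk}
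=\frac1T\sum_t\psi_{jk,t}+\I_{jk}\theta_{jk}.
\]
Since $\langle\rho\wh\phi_j,\wh\phi_k\rangle\doteq(\rho_j-\rho_k)\theta_{jk}$, the angle cancels, and $\wh r_{jk}-\langle\rho\wh\phi_j,\wh\phi_k\rangle\doteq\bar\xi_{jk}$. Let $P_m$ and $\wh P_m$ be the projectors onto the first $m$ true and empirical eigenvectors. The $\bar\xi_{jk}$ and $h_k$ being small, we have, in $\HS$,
\begin{equation}\label{block}
\wh P_{k_T}(\wh\rho_T-\rho)\wh P_{k_T}\doteq P_{k_T}\Xi_TP_{k_T}.
\end{equation}

\emph{The remaining entries.} By symmetry, the other entries of $\wh\rho_T-\rho$ in the basis $\{\wh\phi_k\}$ have sum of squares at most $2Z_{k_T}$, where
\begin{equation}\label{Zm}
Z_m=\sum_{k>m}\|(I-\rho-\wh a_kI)\wh\phi_k\|^2 .
\end{equation}
Fix $m$. On $\Omega_T$, the quantities defining $k_T$ with indices at most $m$ converge uniformly to positive limits. So $k_T\ge m$ on $\Omega_T$ for large $T$. The event $\Omega_T^c$ is negligible, because $\|\wh\rho_T-\rho\|_{\HS}\le K\sqrt T$ always and $\|\Xi_T\|_8\le K$. From (\ref{block}) and Lemma \ref{hyper},
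\[
\limsup_T\sqrt T\|\wh\rho_T-\rho-\Xi_T\|_4\le\limsup_T(2T\|Z_m\|_2)^{1/2}+3\Big(\sum_{\max(j,k)>m}v_{jk}\Big)^{1/2}.
\]
By Proposition \ref{tail} of the Supplementary Material, the right-hand side tends to zero as $m\to\infty$. This proves (\ref{lin}).
\end{proof}

\begin{theorem}\label{th2}
Under Assumptions B1--B3,
\[
\lim_{T\to\infty}T\,\E\|\wh\rho_TX_T-\rho X_T\|^2=\lim_{T\to\infty}T\,\E\|\widetilde\rho_TX_T-\rho X_T\|^2=W<\infty .
\]
\end{theorem}

\begin{proof}
By (\ref{equiv}), (\ref{lin}) and H\"older's inequality, it suffices to consider $\Xi_TX_T$. Fix $h\ge1$. Let $\Xi_T'$ be $\Xi_T$ without its last $h$ summands, and let $X_T'=X_T-\rho^hX_{T-h}$. These two variables are independent, and
\begin{equation}\label{last}
\sqrt T\|\Xi_T-\Xi_T'\|_4\le3\sqrt{hV/T},\qquad\|X_T-X_T'\|_4^2\le K\sum_kC_k\rho_k^{2h}.
\end{equation}
Independence gives $T\E\|\Xi_T'X_T'\|^2=(1-h/T)\sum_{j,k}C_k(1-\rho_k^{2h})v_{jk}$. Let $T\to\infty$, and then $h\to\infty$.
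\end{proof}

To state the lower bounds, fix $m$ and take a small vector $\vartheta=(\vartheta_{jk})_{j\le k\le m}$. Keep the $\sigma_k$, replace $\rho_k$ by $\rho_k+\vartheta_{kk}$ for $k\le m$, and replace $\phi_k$ by $e^J\phi_k$, where
\[
J=\sum_{j<k\le m}\vartheta_{jk}(\phi_j\otimes\phi_k-\phi_k\otimes\phi_j).
\]
Write $\rho_\vartheta$ and $\E_\vartheta$ for the resulting model. It satisfies B1--B3 whenever the original one does.

\begin{theorem}\label{th3}
Suppose that B1 holds and that the pairs $(\rho_k,\sigma_k)$ are distinct. Then all estimators $\bar\rho_T$ and predictors $\bar X_T$ based on $X_0,\dots,X_T$ satisfy
\begin{align*}
\sup_{m,b}\ \liminf_{T\to\infty}\ \sup_{|\vartheta|\le b/\sqrt T}T\,\E_\vartheta\|\bar\rho_T-\rho_\vartheta\|_{\HS}^2&\ge V,\\
\sup_{m,b}\ \liminf_{T\to\infty}\ \sup_{|\vartheta|\le b/\sqrt T}T\,\E_\vartheta\|\bar X_T-\rho_\vartheta X_T\|^2&\ge W,
\end{align*}
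where $V$ and $W$ may be infinite. Under B1--B3, equality holds for $\wh\rho_T$, $\widetilde\rho_T$ and their plug-in predictors.
\end{theorem}

\begin{proof}
Only the density $p_\vartheta$ of the first $m$ coordinates depends on $\vartheta$. At $\vartheta=0$, the scores of one transition are $\varepsilon_{t,k}X_{t-1,k}/\sigma_k^2$ and $-\psi_{jk,t}$. Their covariance matrix is diagonal, with entries $\I_i$, where $i=(j,k)$, $j\le k$. The corresponding derivatives of $\rho_\vartheta$ are
\[
\dot\rho_{kk}=\phi_k\otimes\phi_k,\qquad\dot\rho_{jk}=(\rho_k-\rho_j)(\phi_j\otimes\phi_k+\phi_k\otimes\phi_j).
\]
Take a smooth density with finite Fisher information and support in the unit ball. Rescale it to a prior $\pi$ on $\{|\vartheta|\le b/\sqrt T\}$, and put $G=\sum_i\I_i^{-1}\dot\rho_i\,\partial_i\log(p_\vartheta\pi)$. We may assume that the Bayes risk is finite. Integration by parts in $\vartheta$ gives, under the joint law,
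\[
\E\langle\bar X_T-\rho_\vartheta X_T,GX_T\rangle=\sum_i\I_i^{-1}\E\langle(\partial_i\rho_\vartheta)X_T,\dot\rho_iX_T\rangle\longrightarrow W_m=\sum_{j,k\le m}C_kv_{jk}.
\]
Split $G$ into the terms coming from the prior, the initial density and the transitions. The first two contribute at most $K\sqrt T/b$ and $K$ to $\|GX_T\|_2$, with $K$ depending on $m$. The transition scores are martingale differences, quadratic in $(X_{t-1},X_t)$, with coefficients continuous in $\vartheta$. The approximation (\ref{last}) applies to them uniformly for small $\vartheta$, so they contribute $\sqrt{T(W_m+o(1))}$. By the Cauchy--Schwarz inequality, the lower limit of $T$ times the Bayes risk is at least $W_m^2/(\sqrt{W_m}+K/b)^2$. Let $b\to\infty$, and then $m\to\infty$. The first bound is proved in the same way, omitting $X_T$ and using the inner product of $\HS$.

For equality, it suffices by compactness to consider sequences $\vartheta_T$ such that $\sqrt T\vartheta_T$ converges. The spectral density matrices of the first $m$ coordinates under $\vartheta_T$ and $0$ are bounded below, and differ by $O(T^{-1/2})$. The $m(T+1)$ relative eigenvalues of the two covariance matrices are thus $1+e_i$, with $\max_i|e_i|=O(T^{-1/2})$. For each $p$, the $p$th moment of the likelihood ratio is then, for large $T$,
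\[
\prod_i(1+e_i)^{(1-p)/2}(1-(p-1)e_i)^{-1/2}=O(1).
\]
By (\ref{equiv}), (\ref{lin}) and H\"older's inequality, both normalized losses are bounded in $L^{3/2}$ under $\vartheta_T$.

A Taylor expansion of the Gaussian log-likelihood gives local asymptotic normality, with the scores above. Under $\vartheta=0$, the covariance of $\sqrt T\,\Xi_T$ with the $i$th normalized transition score is $\dot\rho_i$, and, as in (\ref{last}), $X_T$ is asymptotically independent of these variables. By Le Cam's third lemma (\cite[Chapter 6]{vdV}), the pair $(\sqrt T(\wh\rho_T-\rho_{\vartheta_T}),X_T)$ has the same limit law under $\vartheta_T$ as in the case $\vartheta_T=0$. The same holds for $\widetilde\rho_T$. By uniform integrability, the normalized risks converge to $V$ and $W$.
\end{proof}

Since $V\ge\Tr(I-\rho^2)$, Remark \ref{mono} yields the following characterization.

\begin{corollary}\label{cor}
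Under B1, suppose that the spectrum is monotone. With unknown eigenvectors, the local asymptotic minimax estimation risk in Theorem \ref{th3} is finite if and only if $\Tr(I-\rho^2)<\infty$. It then equals $V$, and both $\wh\rho_T$ and $\widetilde\rho_T$ attain it.
\end{corollary}

We now return to known eigenvectors. With $B_k=\sum_{t=1}^TX_{t-1,k}^2$ and $\nu_k=\alpha_k+\beta_k-2\ge0$, the coefficients proposed in \cite{RA} are
\[
\rho_k^*=\frac1{B_k}\sum_{t=1}^TX_{t-1,k}X_{t,k},\qquad
\rho_k^-=\frac12\Big[\rho_k^*+1-\sqrt{(\rho_k^*-1)^2+4\nu_k\sigma_k^2/B_k}\Big].
\]

\begin{remark}
Two hypotheses of \cite[Theorem 4.1]{RA} cannot be kept literally. The condition $\|\rho\|<1$ is incompatible with (\ref{poly}). The condition $\sum_t\varepsilon_{t,k}X_{t-1,k}\ge0$ a.s.\ cannot hold, since this variable is centred and nondegenerate. The next result uses neither of them, nor Assumptions A3 and A4 of that paper.
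\end{remark}

\begin{proposition}\label{known}
Assume B1, and consider the diagonal estimator with coefficients $\rho_k^*$, or the one with coefficients $\rho_k^-$.
\begin{itemize}
\item[(i)] If $\sum_k\sqrt{a_k}=\infty$, its Hilbert--Schmidt error is almost surely infinite, for every $T$.
\item[(ii)] Suppose that B2 holds and that $\sum_{k>T}a_k^2=o(1/T)$; both conditions follow from (\ref{poly}). Let $\{\nu_k\}$ be bounded. If the coefficients with $k>T$ are replaced by one, then $T$ times the estimation and prediction risks converge to $\sum_k\sigma_k^2/C_k$ and $\sum_k\sigma_k^2$, respectively.
\end{itemize}
\end{proposition}

\begin{proof}
(i) On the unit ball of $\mathbb R^{T+1}$, the density of $(X_{t,k}/\sigma_k)_{t\le T}$ is at least $c_T\sqrt{a_k}$, with $c_T>0$. This ball contains a fixed open set on which $\rho_k^*<-1$, and always $\rho_k^-\le\rho_k^*$. By the second Borel--Cantelli lemma, infinitely many coefficients are below $-1$.

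(ii) Omit the index $k$, and put $x=Ta$. Then $\rho^*-\rho=M/B$, with $M=\sum_tX_{t-1}\varepsilon_t$. Lemma \ref{scalar}(i) below gives $\|s/B\|_8\le K(x+x^{1/16})/T^2$. If $x\ge1$, the bound $\|M\|_8\le Ks\sqrt{T/a}$ gives $\|M/B\|_4\le K\sqrt x/T$. If $x<1$, let $\bar X$ be the mean of $X_0,\dots,X_{T-1}$, and write
\[
M=\bar X\sum_t\varepsilon_t+\sum_t(X_{t-1}-X_0)\varepsilon_t-(\bar X-X_0)\sum_t\varepsilon_t .
\]
Here $|\bar X|\le\sqrt{B/T}$. The last two terms have $L^8$ norm at most $KTs$, because ${\rm Var}(X_t-X_0)\le ts$. Hence $\|M/B\|_4\le Kx^{1/32}/T$. Furthermore, $|\rho^--\min(\rho^*,1)|\le(\nu s/B)^{1/2}$. By Young's inequality, for every $\tau>0$, the error $e_k$ of either coefficient satisfies
\begin{equation}\label{knownbd}
T\|e_k\|_4^2\le K_\tau a_k+\tau/T .
\end{equation}

Now fix $k$. The covariance matrix of the coordinate is at least $\sigma^2I/4$, so $T/B$ is eventually bounded in each $L^p$. As $B/T\to C_k$, we have $\rho^*-\rho=\bar\xi_{kk}+o(T^{-1/2})$ in each $L^p$. Also, $|\rho^--\rho^*|\le2\nu s/(aB)$ on the event $\{\rho^*\le1-a/2\}$, whose complement has probability $O(T^{-p})$ for every $p$. Thus $\|e_k-\bar\xi_{kk}\|_4=o(T^{-1/2})$ for both coefficients.

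Sum (\ref{knownbd}) over $m<k\le T$, and let $T\to\infty$, $m\to\infty$ and $\tau\to0$, in this order. With the hypothesis on $\sum_{k>T}a_k^2$, this gives (\ref{lin}) with $\Xi_T$ replaced by its diagonal part. The limits follow as in Theorems \ref{th1} and \ref{th2}.
\end{proof}

\section{Examples}

\subsection{Example 1}
Let $C_k=k^{-c}$, $c>1$, and $a_k=\frac12k^{-1-\gamma}$, $\gamma>0$. The spectrum is monotone, so Theorems \ref{th1}--\ref{th3} apply for all $c$ and $\gamma$. For $\gamma\le1$, the untruncated estimators that know the eigenvectors have infinite risk, by Proposition \ref{known}(i). The theorems also apply to $a_k=1/[(k+2)\log^2(k+2)]$, for which (\ref{poly}) fails.

\subsection{Example 2}
Keep the power laws of Example 1, with $\gamma\le1$. Let $\bar\rho_T$ be any estimator that commutes with $\wh C=T^{-1}\sum_tX_t\otimes X_t$, for instance one that is diagonal in the usual empirical eigenvectors. Then
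\[
T\,\E\|\bar\rho_T-\rho\|_{\HS}^2\longrightarrow\infty .
\]
Indeed, suppose that this quantity is bounded along a subsequence. Put $R=\bar\rho_T-\rho$ and $\Delta=\wh C-C$. By (\ref{Gent}), the $(j,k)$ entry of the commutator identity $[\rho+R,C+\Delta]=0$ reads
\[
(C_j-C_k)R_{jk}=(\rho_j-\rho_k)\Delta_{jk}+O_{\rm P}(1/T).
\]
For $j\neq k$, $\Delta_{jk}$ is the sample cross-covariance of two independent AR(1) processes. So $\sqrt T\Delta_{jk}$ is asymptotically normal, with variance $C_jC_k(1+\rho_j\rho_k)/(1-\rho_j\rho_k)$. By Fatou's lemma, the lower limit of the normalized risk along the subsequence is at least
\[
\sum_{j\ne k}\frac{C_jC_k}{(C_j-C_k)^2}\,\frac{(\rho_j-\rho_k)^2}{1-\rho_j\rho_k}.
\]
Each term with $2k\le j\le3k$ is at least $a_k/K$, and $\sum_kka_k=\infty$. This is a contradiction.

\subsection{Example 3}
Let $0<\gamma\le1$, $C_k=k^{-2}$, and $\sigma_k^2=2^{-(3+\gamma)(i+1)}$ for $2^i\le k<2^{i+1}$. The eigenvalues of $C$ are simple, and (\ref{poly}) holds. For $j\ne k$ in the $i$th block,
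\[
v_{jk}=\sigma_k^2/(C_j+C_k)\ge2^{-(1+\gamma)i}/K .
\]
There are $2^i(2^i-1)$ such pairs, so $V=\infty$. The rate $1/T$ is attained with known eigenvectors, by Proposition \ref{known}(ii). With unknown eigenvectors it cannot be attained in the local minimax sense, by Theorem \ref{th3}.

\section{Final comments}

For monotone spectra, and more generally under B3, not knowing the eigenvectors leaves the rate $1/T$ unchanged. It adds exactly $\sum_{j\ne k}v_{jk}$ to the estimation constant and $\sum_{j\ne k}C_kv_{jk}$ to the prediction constant. The beta prior has no first-order effect.

For non-monotone spectra, B3 is only shown to be sufficient, and we have not determined all the cases in which a finite $V$ is attained. The results are asymptotic. The choices of $d$, $\kappa$ and $\ell$ were made to simplify the proofs, and have not been tuned for moderate samples.

\section{Supplementary Material: projections close to an eigenvector}

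This section treats the ratio of Step 2 along a deterministic unit vector $u=\sum_ju_j\phi_j$. Let $n\ge20$, $Y_t=\langle X_t,u\rangle$, and
\[
F=\frac1n\sum_{t=1}^n(Y_t-Y_{t-1})^2,\qquad Q=\frac1n\sum_{t=0}^nY_t^2,\qquad D_k(u)=\sum_ju_j^2\,|s_j/s_k-1| .
\]

\begin{lemma}\label{scalar}
Assume B1 and B3, and let $D_k(u)\le1/4$. Put $\eta=L_kD_k(u)$, $b=\min\{1,a_k(1+2\eta)\}$ and $x=nb$. Then
\begin{itemize}
\item[(i)] $\|s_k/Q\|_8\le K(x+x^{1/16})/n$;
\item[(ii)] $\|F/(2Q)-a_k\|_4^2\le K_\tau(a_k^2\eta^2+a_k/n)+\tau/n^2$, for every $\tau>0$.
\end{itemize}
The constants do not depend on $u$, $k$ or $n$. For $u=\phi_k$, both bounds hold under B1 alone, with $\eta=0$.
\end{lemma}

\begin{proof}
(i) By Markov's inequality, the indices $j$ with $|s_j/s_k-1|\le2D_k(u)$ carry at least half of the weights $u_j^2$. They satisfy $a_j\le b$ and $\sigma_j^2\ge s_j/2\ge s_k/4$. (For $u=\phi_k$, use only $j=k$.) For such $j$, the inverse covariance matrix of $(X_{t,j}/\sigma_j)_{0\le t\le n}$ has quadratic form
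\[
\rho_j|\nabla y|^2+a_j^2\sum_{t=1}^{n-1}y_t^2+a_j(y_0^2+y_n^2)\le3\big[|\nabla y|^2+(b^2+b/n)|y|^2\big].
\]
Here $\nabla y=(y_t-y_{t-1})_{t=1}^n$, and we used $y_0^2,y_n^2\le|y|^2/n+2|y||\nabla y|$. The form $|\nabla y|^2$ has eigenvalues $4\sin^2(\pi i/(2n+2))\le\pi^2i^2/n^2$, $0\le i\le n$. Invert the matrix inequality and sum over these $j$, with weights $u_j^2$. It follows that $Q/s_k$ is stochastically larger than
\[
\frac nK\sum_{i=0}^n\frac{\zeta_i^2}{i^2+x^2+x},
\]
where the $\zeta_i$ are independent standard normal variables.

If $x\ge1$, keep the first $r=\max(\lfloor x\rfloor,20)$ terms, and use $\|1/\chi_r^2\|_8\le K/r$. If $x<1$, the sum is at least $(\zeta_0^2/x+\chi^2_{20})/K$, with independent summands. Now $\E(\zeta_0^2/x+z)^{-8}\le K\sqrt x\,z^{-15/2}$ for $z>0$, and $\E(\chi_{20}^2)^{-15/2}<\infty$. This proves (i).

(ii) The averages of $|s_j/s_k-1|$, $|a_j/a_k-1|$ and $|C_j/C_k-1|$ with weights $u_j^2$ are all at most $\eta$. With (\ref{spec}), this gives
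\[
\|F-s_k\|_2\le Ks_k(\eta+n^{-1/2}),\qquad|2a_k\E Q-s_k|\le s_k(2\eta+1/n).
\]
Put $w(a)=\min\{1,(na)^{-1/2}\}$. The matrix $(\rho_j^{|t-t'|})_{t,t'\le n}$ has Frobenius norm at most $Knw(a_j)$. Distinguishing whether $a_j\ge a_k/2$ shows that $w(a_j)\le2w(a_k)+2|a_j/a_k-1|$. Hence
\[
({\rm Var}\,Q)^{1/2}\le K\sum_ju_j^2C_jw(a_j)\le KC_k(\eta+w(a_k)).
\]
By Lemma \ref{hyper}, $\|F-2a_kQ\|_8\le Ks_k(\eta+w(a_k))$.

If $\eta\le1$, then $x\le3na_k$. By (i) and H\"older's inequality, $\|F/(2Q)-a_k\|_4$ is at most $K(a_k\eta+\sqrt{a_k/n})$ when $na_k\ge1$, and at most $K(na_k)^{1/16}/n$ otherwise. If $\eta>1$, then $x\le3na_k\eta$. Since $\E F\le5s_k/4$, we have $\|F\|_8\le Ks_k$, and the same norm is at most $a_k+K(x+x^{1/16})/n$. In all cases (ii) follows from $Kz^{1/8}\le\tau+K_\tau\min(z,z^2)$, $z\ge0$.
\end{proof}

\section{Supplementary Material 2: empirical eigenvectors of the increments}

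Assumptions B1--B3 are in force. The first lemma explains the role of $\Pi$. Note that $\wh S$ is a function of $\Pi U=(\Pi U_{\cdot,k})_{k\ge1}$.

\begin{lemma}\label{dec}
The joint law of $\Pi U$ and $(X_t)_{t\ge n}$ is within $O(n^{-11/2})$, in total variation, of the product of its marginals.
\end{lemma}

\begin{proof}
Let $\alpha>0$. On $[h,2h]$, the Taylor polynomial of $t\mapsto e^{-\alpha t}$ of degree $d-1$ at $3h/2$ has error at most $e^{-\alpha h}(\alpha h/2)^d/d!\le2^{-d}$. Thus
\[
|\Pi(r^i)_{0\le i<n}|^2\le n4^{-d}\le n^{-13},\qquad0<r<1 .
\]
Each coordinate is reversible: $X_{n-i-1,k}=\rho_kX_{n-i,k}+e_i$, $i\ge0$, where the $e_i$ are independent $\mathcal N(0,\sigma_k^2)$ variables, independent of $(X_t)_{t\ge n}$. Equivalently,
\[
e_i=U_{i,k}+a_k\sum_{l<i}U_{l,k}+a_kX_{n,k}.
\]
The triangular matrix in this relation has norm at most $n$. Given $(X_t)_{t\ge n}$, the vectors $U_{\cdot,k}$ are therefore independent and Gaussian, with means $-a_kX_{n,k}(\rho_k^i)_i$ and deterministic covariance matrices at least $\sigma_k^2n^{-2}I$. The Kullback--Leibler divergence of the conditional law of $\Pi U$ from its centred version has expectation at most
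\[
\sum_k\frac{n^2}{2\sigma_k^2}\,a_k^2C_k\,n^{-13}\le n^{-11}\sum_ka_k .
\]
The centred version is a fixed law, so this also bounds the mutual information. Pinsker's inequality concludes the proof.
\end{proof}

For $\lambda>0$, let $S_\lambda=S+\lambda I$, $\delta(\lambda)=\|S_\lambda^{-1/2}(\wh S-S)S_\lambda^{-1/2}\|$, and $\delta_k=\delta(s_k)$. Thus $\delta(\lambda)$ is the least number such that $\pm(\wh S-S)\le\delta(\lambda)S_\lambda$. It is nonincreasing in $\lambda$, and $\delta(\lambda/2)\le2\delta(\lambda)$. By the max--min principle,
\begin{equation}\label{weyl}
|\wh s_j-s_j|\le\delta(\lambda)(s_j+\lambda),\qquad j\ge1 .
\end{equation}

\begin{lemma}\label{conc}
There is a universal constant $K_0$ such that, for $p\ge1$,
\[
\|\delta(\lambda)\|_p\le K_0\Big(\sqrt{\frac{N(\lambda)+p}n}+\frac{N(\lambda)+p}n\Big).
\]
In particular, $\|\min(\delta_k,1)\|_4^2\le KN_k/n$.
\end{lemma}

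\begin{proof}
In the basis $\{\phi_j\}$, we have $S_\lambda^{-1/2}\wh SS_\lambda^{-1/2}=A^*A/n$, where $A$ has independent columns $\Pi U_{\cdot,j}/\sqrt{s_j+\lambda}$. Their covariance matrices are at most $2w_jI$, with $w_j=s_j/(s_j+\lambda)$. The bias has norm at most $2q/n=O(n^{-1/2})$.

Let $A'$ be an independent copy of $A$. A rotation of $(A,A')$ by $\pi/4$ shows that $A^*A-A'^*A'$ has the law of $A^*A'+A'^*A$. By Jensen's inequality, $\E\|A^*A-\E A^*A\|^p\le2^p\E\|A^*A'\|^p$. Add independent centred Gaussian vectors to the columns of $A$ and $A'$, so that their covariance matrices become $2w_jI$. Again by Jensen's inequality, the last expectation can only increase. The rows are now independent, and $A^*A'/(2n)$ is an off-diagonal block of $\wh\Sigma-\Sigma$, for $\Sigma={\rm diag}(w_j)\oplus{\rm diag}(w_j)$. Lemma \ref{KLlem} applies, with $\Tr\,\Sigma=2N(\lambda)$.
\end{proof}

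The constant in Step 2 is any fixed $\kappa>0$ with $K_0(\sqrt{5\kappa}+5\kappa)\le1/(64e)$. The next lemma is deterministic. Put $\omega_{jk}=\langle\phi_j,\wh\phi_k\rangle^2$.

\begin{lemma}\label{pert}
If $\delta_k\le1/4$, then $D_k(\wh\phi_k)\le8\delta_k$. In all cases,
\[
\sum_{j>k}(\omega_{jk}+\omega_{kj})(1-s_j/s_k)^2\le56\min(\delta_k,1)^2 .
\]
\end{lemma}

\begin{proof}
The sum is at most two, so we may assume $\delta=\delta_k\le1/4$. Let $\lambda=s_k$ and $\Delta=\wh S-S$. By (\ref{weyl}), $|\wh s_j-s_j|\le2\delta\lambda$ for $j\ge k$. Every unit vector $v$ in the closed span of $\{\wh\phi_j,\ j\ge k\}$ satisfies
\begin{equation}\label{energy}
\langle S_\lambda v,v\rangle\le(\wh s_k+\lambda)/(1-\delta)\le4\lambda .
\end{equation}
Apply $S_\lambda^{-1/2}$ to the identity $(S-s_kI)\wh\phi_k=-\Delta\wh\phi_k+(\wh s_k-s_k)\wh\phi_k$. Each term on the right then has norm at most $2\delta\sqrt\lambda$. Hence
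\[
\sum_j\omega_{jk}\frac{(s_j-s_k)^2}{s_j+\lambda}\le16\delta^2\lambda .
\]
This gives $\sum_{j>k}\omega_{jk}(1-s_j/s_k)^2\le32\delta^2$. With (\ref{energy}) and the Cauchy--Schwarz inequality, it also gives $D_k(\wh\phi_k)\le8\delta$.

Next, $(\wh s_j-s_k)\langle\phi_k,\wh\phi_j\rangle=\langle\Delta\phi_k,\wh\phi_j\rangle$. By (\ref{energy}),
\[
\sum_{j>k}\omega_{kj}(\wh s_j-s_k)^2=\|(I-\wh P_k)\Delta\phi_k\|^2\le\delta^2\cdot2\lambda\cdot4\lambda .
\]
Therefore $\sum_{j>k}\omega_{kj}(s_j-s_k)^2\le16\delta^2\lambda^2+2(2\delta\lambda)^2=24\delta^2\lambda^2$.
\end{proof}

\begin{proposition}\label{tail}
The variables in (\ref{Zm}) satisfy $\lim_{m\to\infty}\limsup_{T\to\infty}T\|Z_m\|_2=0$.
\end{proposition}

\begin{proof}
We have $Z_m\le2Z_m'+2Z_m''$, where
\[
Z_m'=\sum_{k>m}\sum_j(a_j-a_k)^2\omega_{jk},\qquad Z_m''=\sum_{k>m}(\wh a_k-a_k)^2 .
\]

\emph{The eigenvectors.} Fix $m_0<m$, and recall that $|a_j-a_k|\le a_kL_k|1-s_j/s_k|$. Group the pairs by their smaller index. By Lemma \ref{pert}, those with $\min(j,k)>m_0$ contribute to $Z'_m$ at most $56\sum_{k>m_0}a_k^2L_k^2\min(\delta_k,1)^2$. By Lemma \ref{conc}, this has $L^2$ norm at most $Kn^{-1}\sum_{k>m_0}\mu_k$.

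Now let $j\le m_0$, and take $m$ so large that $s_{m+1}<s_{m_0}/3$. On the event $\Omega_T$ in the proof of Theorem \ref{th1}, $\|\wh P_m-P_m\|\to0$ uniformly, and $\wh s_{m+1}\le s_j/2$ for large $T$. On that event,
\[
\sum_{k>m}\omega_{jk}\le4s_j^{-2}\|(I-\wh P_m)(\wh S-S)\phi_j\|^2 ,
\]
while the left-hand side is always at most one. From (\ref{Sent}) and Lemma \ref{hyper},
\[
\limsup_Tn\|Z_m'\|_2\le K\sum_{k>m_0}\mu_k+K\sum_{j\le m_0}s_j^{-1}\sum_{k>m}s_k .
\]
This tends to zero when $m\to\infty$ and then $m_0\to\infty$.

\emph{The set $\mathcal K$.} The function $N$ decreases continuously from $\infty$ to $0$. Define $\lambda_1<\lambda_2$ by $N(\lambda_1)=4\kappa n$ and $N(\lambda_2)=\kappa n/4$, and put $t_i=\Tr(\wh SS_{\lambda_i}^{-1})$. By (\ref{spec}), $|\E t_i/N(\lambda_i)-1|\le2q/n$ and ${\rm Var}\,t_i\le8N(\lambda_i)/n$. Consider the event
\[
\mathcal G=\{\delta(\lambda_1)\le1/64\}\cap\{|t_i/N(\lambda_i)-1|\le1/2,\ i=1,2\}.
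\]
Lemma \ref{conc} with $p=\kappa n$ gives ${\rm P}(\delta(\lambda_1)>1/64)\le e^{-\kappa n}$ for large $n$. Together with Lemma \ref{hyper}, this shows that ${\rm P}(\mathcal G^c)$ decays faster than any power of $n$.

Since $(1-\delta(\lambda))S_\lambda\le\wh S+\lambda I\le(1+\delta(\lambda))S_\lambda$, on $\mathcal G$ we have $\frac{64}{65}t_i\le\wh N(\lambda_i)\le\frac{64}{63}t_i$. Thus $\wh N(\lambda_2)<\kappa n<\wh N(\lambda_1)$. Using (\ref{weyl}), on $\mathcal G$,
\begin{align*}
k\in\mathcal K&\ \Longrightarrow\ \wh s_k>\lambda_1\ \Longrightarrow\ s_k\ge\lambda_1/2\ \Longrightarrow\ \delta_k\le1/32,\\
k\notin\mathcal K&\ \Longrightarrow\ \wh s_k<\lambda_2\ \Longrightarrow\ s_k\le2\lambda_2\ \Longrightarrow\ N_k\ge\kappa n/8 .
\end{align*}

\emph{The coefficients.} The variable $Z_m''$ is a function of $\Pi U$ and $(X_t)_{t\ge n}$, and is bounded by $Kn$. By Lemma \ref{dec}, treating these two arguments as independent changes $\E(Z_m'')^2$ by $O(n^{-7/2})=o(n^{-2})$. We do so, and we also discard $\mathcal G^c$.

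For $k\notin\mathcal K$, we have $(\wh a_k-a_k)^2=a_k^2\le8\mu_k/(\kappa n)$. For $k\in\mathcal K$, Lemma \ref{pert} gives $D_k(\wh\phi_k)\le8\delta_k\le1/4$. Apply Lemma \ref{scalar}(ii) conditionally on $\Pi U$, and then Lemma \ref{conc}, to obtain
\[
\big\|(\wh a_k-a_k)^2\,\mathbf 1_{\mathcal G\cap\{k\in\mathcal K\}}\big\|_2\le K_\tau(\mu_k+a_k)/n+\tau/n^2 .
\]
Only indices $k\le n$ can belong to $\mathcal K$. Therefore
\[
\limsup_Tn\|Z_m''\|_2\le K_\tau\sum_{k>m}(\mu_k+a_k)+\tau .
\]
Let $m\to\infty$, and then $\tau\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Beckermann and Townsend(2017)]{BT} Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 1227--1248.
\bibitem[Bosq(2000)]{Bosq} Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.
\bibitem[Caponera and Panaretos(2022)]{CP} Caponera, A. and Panaretos, V. M. (2022). On the rate of convergence for the autocorrelation operator in functional autoregression. arXiv:2202.09287.
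\bibitem[Gill and Levit(1995)]{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Guillas(2001)]{Guillas} Guillas, S. (2001). Rates of convergence of autocorrelation estimates for autoregressive Hilbertian processes. \emph{Statist. Probab. Lett.} 55, 281--291.
\bibitem[Janson(1997)]{Janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Jirak and Wahl(2018)]{JW} Jirak, M. and Wahl, M. (2018). Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869.
\bibitem[Koltchinskii and Lounici(2017)]{KL} Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 110--133.
\bibitem[Mas(2007)]{Mas} Mas, A. (2007). Weak convergence in the functional autoregressive model. \emph{J. Multivariate Anal.} 98, 1231--1261.
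\bibitem[Mas and Roche(2026)]{MR} Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.
\bibitem[Ostrovskii and Rudi(2019)]{OR} Ostrovskii, D. and Rudi, A. (2019). Affine invariant covariance estimation for heavy-tailed distributions. \emph{Proceedings of the 32nd Conference on Learning Theory}.
\bibitem[Pham and Garat(1997)]{PG} Pham, D. T. and Garat, P. (1997). Blind separation of mixture of independent sources through a quasi-maximum likelihood approach. \emph{IEEE Trans. Signal Process.} 45, 1712--1725.
\bibitem[Ruiz-Medina and \'Alvarez-Li\'ebana(2017)]{RA} Ruiz-Medina, M. D. and \'Alvarez-Li\'ebana, J. (2017). Classical and Bayesian componentwise predictors for non-compact correlated ARH(1) processes. arXiv:1704.05630; published in \emph{REVSTAT}.
\bibitem[Ruiz-Medina and \'Alvarez-Li\'ebana(2018)]{RAnote} Ruiz-Medina, M. D. and \'Alvarez-Li\'ebana, J. (2018). A note on strong-consistency of componentwise ARH(1) predictors. arXiv:1808.04872.
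\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}
\end{document}
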